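\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\CDC}{\operatorname{CDC}}
\newcommand{\SOS}{\operatorname{SOS}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{The Depth of Independent Branching Schemes\\ With and Without Junction Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how deep an independent branching (IB) scheme must be for a combinatorial disjunctive constraint with $d$ disjuncts and $n$ variables. Depth $d-1$ is known to suffice when the constraint admits a junction tree. We show that every pairwise IB-representable constraint has a scheme of depth $O(d\log d\log n)$, which can be found in polynomial time and is optimal up to the logarithmic factors. Equivalently, this many bicliques cover any $n$-vertex graph with $d$ maximal independent sets. With any fixed number $k\ge3$ of alternatives per level, we prove that the worst-case depth is instead $d^{\Theta(\log d)}$. Finally, we show that if there is a junction tree, then pairwise IB is optimal among all non-extended mixed-integer formulations, ideal or not, up to a factor $O(\log^2 d)$.
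\end{abstract}

\section{Introduction}

Disjunctive programming, which goes back to Balas~\cite{balas}, deals with constraints that place a point in a union of polyhedra. For polytopes, one can write the point as a convex combination of vertices and require that all vertices in use belong to one polytope. This gives a \emph{combinatorial disjunctive constraint} (CDC)~\cite{hv},
\[
 \lambda\in\CDC(\cS):=\bigcup_{S\in\cS}Q(S),\qquad Q(S):=\{\lambda\in\Delta^J:\lambda_v=0\text{ for }v\notin S\}.
\]
Here $\cS$ is a family of finite sets, the \emph{disjuncts}, $J$ is their union, and $\Delta^J$ is the standard simplex. Throughout, $\cS$ is \emph{irredundant} (no disjunct contains another), $d:=|\cS|\ge2$ and $n:=|J|$.

A mixed-integer programming (MIP) formulation is \emph{ideal} if the vertices of its linear relaxation meet the integrality conditions, and \emph{non-extended} if its only continuous variables are $\lambda$. The classical ideal formulations~\cite{jl} are extended, as they copy $\lambda_v$ once for each disjunct containing $v$. \emph{Independent branching} (IB), due to Vielma and Nemhauser~\cite{vn} and generalized by Huchette and Vielma~\cite{hv}, avoids the copies by writing
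\begin{equation}\label{eq:ib}
 \CDC(\cS)=\bigcap_{j=1}^t\ \bigcup_{i=1}^kQ(L^j_i).
\end{equation}
This is a \emph{$k$-way scheme of depth $t$}. It yields a non-extended formulation with $kt$ binary variables and $kt$ inequalities. In the \emph{pairwise} case $k=2$, it yields an ideal one with $t$ binary variables. We write $t_k(\cS)$ for the least depth of a $k$-way scheme.

Huchette and Vielma determined when a scheme exists, and showed that $t_2(\cS)$ is the biclique cover number of a conflict graph. This leaves open how the depth compares with the number of disjuncts. General bounds on biclique covers are stated in terms of $n$, which can be exponential in $d$. Lyu, Hicks and Huchette~\cite{lhh} observed that nothing was known to prevent $t_2(\cS)$ from exceeding $d$. For this reason they turned to constraints admitting a junction tree, for which they proved $t_2(\cS)\le d-1$. Lyu and Hicks~\cite{lh} later improved this bound for special junction trees. For $k\ge3$, Dobrovoczki and Kis~\cite{dk} note the lack of general methods for building schemes.

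We answer the question for every fixed $k$ with no structural assumption: up to logarithmic factors for $k=2$, and up to a constant factor in the exponent for $k\ge3$.

\paragraph{Our contributions}
\begin{enumerate}
\item Every CDC that has a pairwise scheme has one of depth at most $8d\log(2d)\ln n$, and a deterministic polynomial-time algorithm finds it (Theorem~\ref{thm:pair}). It also has one of depth at most $d(d-1)$, whatever $n$ is. Some constraints need depth $d-1$. We do not know whether the logarithmic factors can be removed.
\item Every CDC that has a $k$-way scheme has one of depth at most $d^{\,k^3\log d+1}$, again whatever $n$ is (Theorem~\ref{thm:upper}). The proof rests on an inclusion--exclusion formula that uses only intersections of at most $k$ disjuncts (Theorem~\ref{thm:ie}).
\item For every fixed $k\ge3$, some CDCs need depth $d^{\Omega(\log d)}$, even with $\log n=O(\log^2d)$ (Theorem~\ref{thm:lower}). So the worst-case depth is $d^{\Theta(\log d)}$, and no bound polynomial in $d$ and $\log n$ holds beyond $k=2$.
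\item Junction trees give a guarantee for each individual constraint. If a CDC admits one and has any non-extended formulation with $m$ inequalities, then it has a pairwise scheme of depth $O(m\log^2d)$ (Theorem~\ref{thm:tree}). The given formulation may be non-ideal, and may use arbitrary real coefficients and any number of general integer variables. The statement fails without a junction tree.
\end{enumerate}

Our proofs draw on several earlier ideas. Random sampling is a standard way to cover graphs whose complements have small degree~\cite{alon}. We combine it with an exchange step familiar from the enumeration of maximal independent sets~\cite{tsukiyama}. For $k=2$, the key lemma behind Theorem~\ref{thm:ie} follows from a contractibility theorem of Larri\'on, Piza\~na and Villarroel-Flores~\cite{lpv}. Short inclusion--exclusion formulas for general set systems are studied in~\cite{goaoc}. The recursion in Theorem~\ref{thm:upper} follows a two-party protocol of Lov\'asz and Saks~\cite{ls}, with matrix rank replaced by a potential modeled on Strassen's support functionals~\cite{strassen}. Theorem~\ref{thm:lower} is a reduction from the clique versus independent set problem of Yannakakis~\cite{yannakakis}, and uses the lower bounds of~\cite{balodis,pabbaraju} as a black box.

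\section{Preliminaries}

We write $[k]:=\{1,\dots,k\}$, and $\log$ is the logarithm in base 2. For $v\in J$, let $\cS_v:=\{S\in\cS:v\in S\}$.

\begin{definition}[feasible sets and IB schemes]
A set $X\subseteq J$ is \emph{feasible} if it lies in some disjunct, and \emph{infeasible} otherwise. A \emph{$k$-way IB scheme} of depth $t$ consists of \emph{levels} $(L^j_1,\dots,L^j_k)$, $j\in[t]$, of subsets of $J$ such that
\[
 X\text{ is feasible}\iff\text{for every }j\in[t]\text{ there is }i\in[k]\text{ with }X\subseteq L^j_i.
\]
This condition is equivalent to~\eqref{eq:ib}. If such a scheme exists, $\CDC(\cS)$ is \emph{$k$-way IB-representable}.
\end{definition}

\begin{proposition}[Theorem 1 of~\cite{hv}]\label{prop:rep}
$\CDC(\cS)$ is $k$-way IB-representable if and only if every inclusion-minimal infeasible set has at most $k$ elements.
\end{proposition}

\begin{definition}[conflict graphs and biclique covers]
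The \emph{conflict graph} $G^c_\cS$ has vertex set $J$, and its edges are the infeasible pairs. A \emph{biclique} $\{A,B\}$ of a graph is a pair of disjoint, possibly empty, vertex sets such that $uv$ is an edge for all $u\in A$ and $v\in B$. It \emph{covers} these edges. A \emph{biclique cover} is a family of bicliques covering all edges.
\end{definition}

\begin{proposition}[Theorem 3 of~\cite{hv} and Theorem 4 of~\cite{vn}]\label{prop:bc}
Let $\CDC(\cS)$ be pairwise IB-representable. Then $t_2(\cS)$ is the least size of a biclique cover of $G^c_\cS$. Every biclique cover $\{\{A^j,B^j\}\}_{j=1}^t$ gives the ideal formulation
\[
 \lambda\in\Delta^J,\qquad \sum_{v\in A^j}\lambda_v\le z_j,\qquad\sum_{v\in B^j}\lambda_v\le1-z_j,\qquad z_j\in\{0,1\}\qquad(j\in[t]).
\]
\end{proposition}

\begin{definition}[junction trees]
A \emph{junction tree} is a tree with node set $\cS$ in which $\cS_v$ induces a subtree for every $v\in J$.
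\end{definition}

A CDC admitting a junction tree is pairwise IB-representable~\cite[Theorem 1]{lhh}.

\section{Biclique Covers Without Junction Trees}

In this section we bound the depth of pairwise schemes. Let $f:=\max_v|\cS_v|\le d$.

\begin{theorem}\label{thm:pair}
If $\CDC(\cS)$ is pairwise IB-representable, then
\[
 t_2(\cS)\le\min\{\,8d\log(2f)\ln n,\ d(d-1)\,\}.
\]
A scheme meeting this bound can be computed deterministically in time polynomial in $d$ and $n$.
\end{theorem}

In~\cite{lhh}, the bicliques come from the edges of a junction tree. We first describe a source of bicliques that needs no tree, and then show that a random one covers a given edge with probability $\Omega(1/d)$.

Let $S\in\cS$ and $v\in J$, and let $N(v)$ be the neighborhood of $v$ in $G^c_\cS$. The set $\{v\}\cup(S\setminus N(v))$ contains no infeasible pair, so it is feasible by Proposition~\ref{prop:rep}. Fix a disjunct $g(S,v)$ that contains it. For $\cZ\subseteq\cS$, define
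\[
 A(S,\cZ):=S\setminus\bigcup_{T\in\cZ}T,\qquad B(S,\cZ):=\{v\in J:g(S,v)\in\cZ\}.
\]

\begin{proposition}\label{prop:gate}
The pair $\{A(S,\cZ),B(S,\cZ)\}$ is a biclique of $G^c_\cS$.
\end{proposition}

\begin{proof}
Let $u\in A(S,\cZ)$ and $v\in B(S,\cZ)$. Then $u\in S$ and $u\notin g(S,v)$. Since $S\setminus N(v)\subseteq g(S,v)$, we get $u\in N(v)$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $uv$ be an edge of $G^c_\cS$ with $2^{j-1}\le|\cS_u|<2^j$, where $j\ge1$. Choose $S\in\cS$ uniformly at random, and independently put each disjunct into $\cZ$ with probability $2^{-j}$. Then
\[
 \Pr[\,u\in A(S,\cZ)\text{ and }v\in B(S,\cZ)\,]\ge\frac1{4d}.
\]
\end{lemma}

\begin{proof}
Put $a:=|\cS_u|$ and $p:=2^{-j}$. The event says that $S\in\cS_u$, that $\cZ\cap\cS_u=\emptyset$, and that $g(S,v)\in\cZ$. The disjunct $g(S,v)$ contains $v$, so it is not in $\cS_u$. Hence the probability is exactly $\frac ad(1-p)^ap$.

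Let $x:=ap\in[\frac12,1]$. Since $p\le\frac12$, we have $(1-p)^{1/p}\ge\frac14$, so the probability is at least $x4^{-x}/d$. The function $x4^{-x}$ is log-concave and equals $\frac14$ at both $x=\frac12$ and $x=1$. It is therefore at least $\frac14$ between them.
\end{proof}

The factor $a$ gained from the choice of $S$ cancels the factor lost by making $\cZ$ sparse. This is why the bound does not depend on how many disjuncts contain $u$. Algorithm~\ref{alg:cover} applies the lemma greedily.

\begin{algorithm}[ht]
\caption{A biclique cover for any pairwise IB-representable CDC.}\label{alg:cover}
\begin{algorithmic}[1]
\State Orient the edges of $G^c_\cS$ arbitrarily, and compute all $g(S,v)$.
\For{$j=1,\dots,\lfloor\log f\rfloor+1$}
\State Let $R$ be the set of oriented edges $(u,v)$ with $2^{j-1}\le|\cS_u|<2^j$.
\While{$R\ne\emptyset$}
\State Find $S,\cZ$ such that $A(S,\cZ)\times B(S,\cZ)$ contains at least $|R|/(4d)$ members of $R$.\label{ln:find}
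\State Output $\{A(S,\cZ),B(S,\cZ)\}$ and delete these members from $R$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
By Lemma~\ref{lem:sample} and linearity of expectation, the pair sought in Line~\ref{ln:find} exists. To find it, choose the $S$ with the largest conditional expectation. Then decide the membership of the disjuncts in $\cZ$ one at a time, never lowering the conditional expectation. Each conditional expectation is a sum of $|R|$ products of at most $d$ numbers from $\{0,1,2^{-j},1-2^{-j}\}$, so it can be computed exactly in polynomial time.

For each $j$, we start with $|R|\le n^2/2$, and each iteration multiplies $|R|$ by at most $e^{-1/(4d)}$. So the loop ends within $4d\ln(n^2/2)+1\le8d\ln n$ iterations. There are at most $\log(2f)$ values of $j$. Propositions~\ref{prop:gate} and~\ref{prop:bc} give the first bound.

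For the second bound, take an edge $uv$, any $S\in\cS_u$, and $T:=g(S,v)$. Then $u\notin T$, so $T\ne S$ and $\{A(S,\{T\}),B(S,\{T\})\}$ covers $uv$. There are $d(d-1)$ such pairs $(S,T)$.
\end{proof}

\begin{remark}
The factor $d$ is necessary, as the $\SOS k$ constraints show (compare~\cite{hv}). Let $\cS$ consist of the $d$ intervals with $d-1$ elements in $[2d-2]$. The pairs $\{i,i+d-1\}$, $i\in[d-1]$, are edges of $G^c_\cS$. If $i<i'\le d-1$, then $i'$ is adjacent to neither $i$ nor $i+d-1$. So no biclique covers two of these edges, and $t_2(\cS)\ge d-1$.
\end{remark}

\section{A Short Inclusion--Exclusion Formula for Feasible Sets}

For $k\ge3$ the disjunct $g(S,v)$ need not exist, and we use an algebraic property instead. Ordinary inclusion--exclusion expresses feasibility through up to $2^d$ intersections of disjuncts. We show that IB-representability reduces this number to $d^k$. We write $\mathbf 1[\cdot]$ for the indicator of a statement.

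\begin{theorem}\label{thm:ie}
Let $k\ge2$ and let $\CDC(\cS)$ be $k$-way IB-representable. Let $\cC$ consist of $J$ and all intersections of between $1$ and $k$ disjuncts. Then $|\cC|\le d^k$, and there are integers $\gamma_C$ such that
\[
 \mathbf 1[X\text{ is infeasible}]=\sum_{C\in\cC}\gamma_C\,\mathbf 1[X\subseteq C]\qquad\text{for all }X\subseteq J.
\]
\end{theorem}

The proof uses the following lemma. A \emph{complex} is a nonempty family of subsets of a finite ground set that is closed under taking subsets. Its \emph{facets} are its maximal members.

\begin{lemma}\label{lem:euler}
Let $k\ge1$, and let $\cD$ be a complex whose minimal non-members have at most $k$ elements. If $\sum_{Y\in\cD}(-1)^{|Y|}\ne0$, then some $k$ facets of $\cD$, not necessarily distinct, have empty intersection.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=1$, then $\cD$ consists of all subsets of one facet, and the sum is nonzero only if that facet is empty.

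Let $k\ge2$ and fix a facet $F$. For $X\in\cD$ disjoint from $F$, let $\cD_X:=\{Y\subseteq F:X\cup Y\in\cD\}$. This is a complex on the ground set $F$, and
\[
 \sum_{Y\in\cD}(-1)^{|Y|}=\sum_{X\in\cD,\ X\cap F=\emptyset}(-1)^{|X|}\sum_{Y\in\cD_X}(-1)^{|Y|}.
\]
Fix an $X$ for which the inner sum is nonzero.

Let $Y$ be a minimal non-member of $\cD_X$. Then $X\cup Y$ contains a minimal non-member $N$ of $\cD$. The set $N\cap F$ lies in $Y$, and it is not in $\cD_X$ because $N\subseteq X\cup(N\cap F)$. Hence $Y=N\cap F$. Since $F\in\cD$, we have $N\not\subseteq F$, and so $|Y|\le k-1$.

By induction, $\cD_X$ has facets $Y_1,\dots,Y_{k-1}$ with empty intersection. Choose facets $F_i\supseteq X\cup Y_i$ of $\cD$. The set $F_i\cap F$ belongs to $\cD_X$ and contains $Y_i$, so it equals $Y_i$. Therefore $F\cap F_1\cap\dots\cap F_{k-1}=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ie}]
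Every member of $\cC$ other than $J$ comes from an ordered $k$-tuple of disjuncts. Since $d,k\ge2$, two distinct tuples are reorderings of each other. Thus $|\cC|\le d^k$.

For $C\subseteq J$, let $\mu(C):=\sum_T(-1)^{|T\setminus C|}$, where $T$ runs over the feasible supersets of $C$. For every $X\subseteq J$,
\[
 \sum_{C\supseteq X}\mu(C)=\sum_{T\supseteq X\text{ feasible}}\ \sum_{X\subseteq C\subseteq T}(-1)^{|T\setminus C|}=\mathbf 1[X\text{ is feasible}],
\]
because the inner sum vanishes unless $T=X$.

Suppose that $\mu(C)\ne0$. Then $C$ is feasible, and $\cD:=\{Y\subseteq J\setminus C:C\cup Y\text{ is feasible}\}$ is a complex with alternating sum $\mu(C)$. Each minimal non-member of $\cD$ has the form $N\setminus C$ for a minimal infeasible set $N$, so it has at most $k$ elements. The facets of $\cD$ are the sets $S\setminus C$ with $C\subseteq S\in\cS$. By Lemma~\ref{lem:euler}, $C$ is an intersection of $k$ disjuncts, and so $C\in\cC$. Subtracting the displayed identity from $1=\mathbf 1[X\subseteq J]$ completes the proof.
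\end{proof}

\section{Schemes with Three or More Alternatives}

We now determine the worst-case depth for every fixed $k\ge3$.

\begin{theorem}\label{thm:upper}
If $k\ge2$ and $\CDC(\cS)$ is $k$-way IB-representable, then $t_k(\cS)\le d^{\,k^3\log d+1}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For infinitely many $d$, there is a $3$-way IB-representable CDC with $d$ disjuncts and $\log n=O(\log^2d)$ such that $t_k(\cS)\ge2^{-k}d^{\,c\log d}$ for every $k\ge3$.
\end{theorem}

The number of variables in Theorem~\ref{thm:lower} has to be superpolynomial in $d$. Indeed, one level for each minimal infeasible set always suffices, so $t_k(\cS)\le n^k$.

\subsection{The Upper Bound}

Take $\cC$ and $\gamma$ from Theorem~\ref{thm:ie}. For $v\in J$, define $\varphi(v)\in\mathbb R^\cC$ by $\varphi(v)_C:=\mathbf 1[v\in C]$. Define a $k$-linear form on $\mathbb R^\cC$ by
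\[
 \Psi(x^1,\dots,x^k):=\sum_{C\in\cC}\gamma_C\,x^1_C\cdots x^k_C.
\]
Call a tuple $(v_1,\dots,v_k)\in J^k$ infeasible if its set of entries is infeasible. By Theorem~\ref{thm:ie},
\begin{equation}\label{eq:psi}
 \Psi(\varphi(v_1),\dots,\varphi(v_k))=\mathbf 1[(v_1,\dots,v_k)\text{ is infeasible}].
\end{equation}
We will build the scheme recursively, measuring progress by the following potential.

\begin{definition}[weightings]
Let $V_1,\dots,V_k$ be subspaces of $\mathbb R^\cC$. A \emph{weighting} consists of a basis $E_i$ of each $V_i$ and positive weights $w_i(e)$, $e\in E_i$, such that
\[
 w_1(e_1)\cdots w_k(e_k)\ge1\qquad\text{for all }e_i\in E_i\text{ with }\Psi(e_1,\dots,e_k)\ne0.
\]
Its \emph{cost} is $\prod_{i=1}^k\sum_{e\in E_i}w_i(e)$. Let $\Phi(V_1,\dots,V_k)$ be the infimum of the costs.
\end{definition}

Unit weights show that $\Phi\le|\cC|^k\le d^{k^2}$. If $\Psi$ is not identically zero on $V_1\times\dots\times V_k$, then it is nonzero on some tuple of basis vectors for every choice of bases, and so $\Phi\ge1$.

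\begin{lemma}\label{lem:adapt}
Let $V'_i\subseteq V_i$ be subspaces. For every weighting of $(V_1,\dots,V_k)$, there is one of the same cost in which $E_i\cap V'_i$ is a basis of $V'_i$ for all $i$.
\end{lemma}

\begin{proof}
We treat one $i$ at a time. List $E_i$ as $b_1,\dots,b_r$ in order of nondecreasing weight, and let $U_l:=\spn(b_1,\dots,b_l)$, with $U_0:=\{0\}$. If $V'_i$ meets $U_l\setminus U_{l-1}$, let $b'_l$ be a vector in that intersection. Otherwise let $b'_l:=b_l$. The vectors $b'_l$ form a basis of $V_i$. The first case occurs exactly when $\dim(V'_i\cap U_l)>\dim(V'_i\cap U_{l-1})$, hence $\dim V'_i$ times. So the new basis contains a basis of $V'_i$.

Give $b'_l$ the weight of $b_l$. If $\Psi$ is nonzero on a tuple with $i$th entry $b'_l$, then by linearity it stays nonzero when $b'_l$ is replaced by some $b_s$ with $s\le l$. Since $w_i(b_s)\le w_i(b_l)$, the required inequality holds.
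\end{proof}

\begin{lemma}\label{lem:drop}
Let $V'_i\subseteq V_i$ be subspaces such that $\Psi$ vanishes on $V'_1\times\dots\times V'_k$ but not on $V_1\times\dots\times V_k$. Then for some $i\in[k]$,
\[
 \Phi(V_1,\dots,V_{i-1},V'_i,V_{i+1},\dots,V_k)\le2^{-1/k}\,\Phi(V_1,\dots,V_k).
\]
\end{lemma}

\begin{proof}
Write $\Phi_i$ for the left-hand side and $\Phi:=\Phi(V_1,\dots,V_k)\ge1$. Let $\varepsilon>0$, and take a weighting as in Lemma~\ref{lem:adapt} of cost at most $(1+\varepsilon)\Phi$. Let $q_i$ be the fraction of the weight of $E_i$ carried by $E_i\setminus V'_i$.

Double the weights on $E_i\setminus V'_i$ for every $i$, and then halve all weights on $E_1$. The result is a weighting, because every tuple on which $\Psi$ is nonzero has an entry in some $E_i\setminus V'_i$. The cost has been multiplied by $\frac12\prod_i(1+q_i)$ and is still at least $\Phi$. Hence some $i$ satisfies
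\[
 1+q_i\ge\Big(\frac2{1+\varepsilon}\Big)^{1/k}.
\]
Return to the weighting before this change, and delete $E_i\setminus V'_i$ for that $i$. This shows that
\[
 \Phi_i\le(1-q_i)(1+\varepsilon)\Phi\le\frac{1+\varepsilon}{1+q_i}\,\Phi\le(1+\varepsilon)^{1+1/k}\,2^{-1/k}\,\Phi.
\]
So this bound holds for $\min_i\Phi_i$ and every $\varepsilon>0$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{coloring} is a map $\kappa:\cS\to[k]$. It \emph{excludes} the tuple $(v_1,\dots,v_k)$ if $v_{\kappa(S)}\notin S$ for all $S\in\cS$. It also defines a level, with $L_i:=\bigcup_{\kappa(S)=i}S$. Every feasible set lies in some $L_i$. If $\kappa$ excludes $(v_1,\dots,v_k)$, then $v_i\notin L_i$ for all $i$, so no superset of $\{v_1,\dots,v_k\}$ lies in any $L_i$. By Proposition~\ref{prop:rep}, every infeasible set contains the entries of an infeasible tuple. So a family of colorings gives a scheme if every infeasible tuple is excluded by one of them.

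A \emph{box} is a set $P=J_1\times\dots\times J_k$ with $J_i\subseteq J$. Put $\Phi(P):=\Phi(\spn\varphi(J_1),\dots,\spn\varphi(J_k))$. We claim that, for each integer $h\ge0$, the infeasible tuples of a box with $\Phi(P)<2^{h/k}$ can be excluded by at most $(d^h-1)/(d-1)$ colorings.

A box with no infeasible tuple needs no coloring. This settles the case $h=0$, since a box with an infeasible tuple has $\Phi(P)\ge1$ by~\eqref{eq:psi}.

Let $h\ge1$, and suppose that $P$ contains an infeasible tuple. For each $S\in\cS$, all tuples with entries in $S$ are feasible. By~\eqref{eq:psi}, $\Psi$ therefore vanishes on the product of the subspaces $V'_i:=\spn\varphi(J_i\cap S)$. Let $\kappa(S)$ be the index given by Lemma~\ref{lem:drop}. Let $P^S$ be the box obtained from $P$ by replacing $J_{\kappa(S)}$ with $J_{\kappa(S)}\cap S$. Then $\Phi(P^S)<2^{(h-1)/k}$.

A tuple of $P$ that is not excluded by $\kappa$ has $v_{\kappa(S)}\in S$ for some $S$, and so it lies in $P^S$. We take $\kappa$ together with the colorings that induction provides for the $d$ boxes $P^S$. Their number is at most
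\[
 1+d\cdot\frac{d^{h-1}-1}{d-1}=\frac{d^h-1}{d-1},
\]
which proves the claim.

Since $\Phi(J^k)\le d^{k^2}$, the claim applies to $J^k$ with $h=\lfloor k^3\log d\rfloor+1$.
\end{proof}

\subsection{The Lower Bound}

Let $H$ be a graph on $p$ vertices. A \emph{disjoint pair} $(K,I)$ consists of a clique $K$ and an independent set $I$ of $H$ with $K\cap I=\emptyset$. A vertex set $U$ \emph{separates} the pair if $K\subseteq U$ and $I\cap U=\emptyset$. For a family $R$ of disjoint pairs, let $\cs(R)$ be the least number of vertex sets needed to separate every pair in $R$. Let $\cs(H)$ be this number for the family of all disjoint pairs. Then $\log\cs(H)$ is the co-nondeterministic communication complexity of the clique versus independent set problem on $H$.

\begin{proposition}[Corollary 1.1 of~\cite{pabbaraju}]\label{prop:cis}
There is $\delta>0$ such that, for infinitely many $p$, some graph $H$ on $p$ vertices has $\cs(H)\ge p^{\delta\log p}$.
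\end{proposition}

This recent result sharpens the bound $\log\cs(H)\ge\log^2p/(\log\log p)^{O(1)}$ of Balodis et al.~\cite{balodis}. Their bound alone gives Theorem~\ref{thm:lower} with a loss of $(\log\log d)^{O(1)}$ in the exponent. The next lemma serves only to keep $n$ small, and is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
If $t$ is a positive integer and $\cs(H)>2pt$, then some family $R$ of at most $pt+1$ disjoint pairs has $\cs(R)>t$.
\end{lemma}

\begin{proposition}\label{prop:reduction}
For every family $R$ of disjoint pairs in $H$, there is a $3$-way IB-representable CDC with $d=p+2$ and $n\le2|R|+d$ such that $t_k(\cS)\ge2^{-k}\cs(R)$ for all $k\ge3$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ and $\mathcal I$ be the sets of cliques and of independent sets that occur in $R$, regarded as disjoint sets of indices. The disjuncts are $\mathcal K$, $\mathcal I$, and
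\[
 S_x:=\{D\in\mathcal K\cup\mathcal I:x\in D\}\qquad(x\in V(H)).
\]
We add one private index to each disjunct, which makes the family irredundant.

Let $X$ be a minimal infeasible set. If $X$ contains the private index of a disjunct, then it also contains an index outside that disjunct, and so $|X|=2$. Otherwise $X$ contains some $K\in\mathcal K$ and some $I\in\mathcal I$. Suppose that $|X|\ge4$. Then $\{K,I,D\}$ is feasible for each $D\in X$. A clique and an independent set share at most one vertex, so at most one disjunct contains both $K$ and $I$. That disjunct must contain all of $X$, a contradiction. Thus $|X|\le3$, and Proposition~\ref{prop:rep} applies.

Now take a $k$-way scheme of depth $t$. For each level $j$ and vertex $x$, choose $\kappa_j(x)\in[k]$ with $S_x\subseteq L^j_{\kappa_j(x)}$. Let $(K,I)\in R$. The pair $\{K,I\}$ is infeasible, so at some level $j$ no $L^j_i$ contains both indices. If $x\in K$ and $y\in I$, then $K\in L^j_{\kappa_j(x)}$ and $I\in L^j_{\kappa_j(y)}$, and so $\kappa_j(x)\ne\kappa_j(y)$. Hence $\kappa_j^{-1}(\kappa_j(K))$ separates $(K,I)$. There are at most $2^kt$ sets of the form $\kappa_j^{-1}(Y)$ with $Y\subseteq[k]$, so $\cs(R)\le2^kt$.
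\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $H$ from Proposition~\ref{prop:cis} with $p$ large, and let $t:=\lfloor p^{(\delta/2)\log p}\rfloor$. Then $\cs(H)>2pt$. Apply Proposition~\ref{prop:reduction} to the family $R$ given by Lemma~\ref{lem:sparse}. We get $d=p+2$, $n\le2(pt+1)+d$ and $t_k(\cS)\ge2^{-k}p^{(\delta/2)\log p}$.
\end{proof}

\section{Near-Optimality of Independent Branching with Junction Trees}

Theorem~\ref{thm:pair} shows that a junction tree is not needed for a nearly linear depth. In this section we show that it does provide something else: no other non-extended approach can do much better than pairwise IB.

We say that $\CDC(\cS)$ has a \emph{non-extended formulation with $m$ inequalities} if
\begin{equation}\label{eq:general}
 \CDC(\cS)=\{\lambda\in\Delta^J:M\lambda+M'z\le b\text{ for some }z\in Z\}
\end{equation}
for real matrices $M,M'$ with $m$ rows, a vector $b$, and a set $Z\subseteq\mathbb Z^r$. Both $r$ and $Z$ are arbitrary, so constraints on $z$ alone are not counted. Let $\ell:=\lceil\log(d+1)\rceil$.

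\begin{theorem}\label{thm:tree}
If $\CDC(\cS)$ admits a junction tree and has a non-extended formulation with $m$ inequalities, then $t_2(\cS)\le(2m+1)\ell^2$. In particular, it has an ideal non-extended formulation with at most $(2m+1)\ell^2$ binary variables and twice as many inequalities.
\end{theorem}

We first extract a combinatorial object from~\eqref{eq:general}. This step does not use the tree.

\begin{lemma}\label{lem:rows}
If~\eqref{eq:general} holds, then there is a family $\cW$ of at most $2m\ell$ subsets of $J$ such that, for all $S\in\cS$ and $v\in J\setminus S$, some $W\in\cW$ has $v\in W$ and $W\cap S=\emptyset$.
\end{lemma}

\begin{proof}
Fix $S$. The countably many polyhedra $P_z:=\{\lambda\in\Delta^J:M\lambda\le b-M'z\}$, $z\in Z$, cover $Q(S)$. So for some $z$, the set $P_z\cap Q(S)$ has the same dimension as $Q(S)$. Let $\lambda^*$ be in its relative interior. The support of $\lambda^*$ is $S$. Any row $j$ that is tight at $\lambda^*$ is tight on all of $Q(S)$, so $M_{ju}=(b-M'z)_j$ for all $u\in S$.

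Let $v\notin S$, and let $e^v$ be its unit vector. For $0<\varepsilon<1$, the point $(1-\varepsilon)\lambda^*+\varepsilon e^v$ has support $S\cup\{v\}$, which is infeasible by irredundancy. So the point is not in $P_z$. For small $\varepsilon$, the violated row is tight at $\lambda^*$. We have found a row of $M$ that is constant on $S$ and takes a different value at $v$.

Each row has at most $d$ values that it takes constantly on some disjunct. Encode these values by distinct binary words of length $\ell$, and all other values by one further word. For every row $j$, position $i\in[\ell]$ and bit $\beta$, put into $\cW$ the set of those $u\in J$ for which the word of $M_{ju}$ has $\beta$ in position $i$. In the row found above, the word of $v$ differs in some position from the common word of the elements of $S$. This gives the required $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
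Decompose the junction tree in rounds. In round 1 the whole tree is the only \emph{piece}. In each round, delete from every piece a \emph{centroid}, that is, a node whose removal leaves components of at most half the size. These components are the pieces of the next round. There are at most $\lfloor\log d\rfloor+1=\ell$ rounds.

Let $h(v)$ be the first round in which a node of $\cS_v$ is deleted. For $h\le h(v)$, the subtree $\cS_v$ lies in a single piece of round $h$, which we call the $h$-piece of $v$. If $h=h(v)$, the centroid of this piece contains $v$. For each round $h$ we use two kinds of bicliques.

First, two indices with different $h$-pieces are adjacent in $G^c_\cS$. Give the pieces distinct binary words of length $\ell$. Each position splits the indices with $h(v)\ge h$ into the two sides of a biclique, and these $\ell$ bicliques cover all such pairs.

Second, for $u$ with $h(u)>h$, let $T_h(u)$ be the node of $\cS_u$ nearest to the centroid of its $h$-piece. For each $W\in\cW$ from Lemma~\ref{lem:rows}, take
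\[
 A:=\{u:h(u)>h,\ T_h(u)\cap W=\emptyset\},\qquad B:=\{v\in W:h(v)=h\}.
\]
Suppose that $u\in A$ and $v\in B$ lie in a common disjunct $S$. Then they have the same $h$-piece. The path from $S$ to the centroid of that piece passes through $T_h(u)$, and both of its ends contain $v$. Hence $v\in T_h(u)\cap W$, a contradiction. So $\{A,B\}$ is a biclique.

Finally, let $uv$ be an edge with $h:=h(v)\le h(u)$. If the $h$-pieces of $u$ and $v$ differ, a biclique of the first kind covers $uv$. Otherwise $h(u)>h$, since the centroid cannot contain both indices. Also $v\notin T_h(u)$, so some $W\in\cW$ contains $v$ and misses $T_h(u)$. The corresponding biclique of the second kind covers $uv$. We have used at most $\ell(\ell+2m\ell)$ bicliques, and Proposition~\ref{prop:bc} completes the proof.
\end{proof}

\begin{remark}
Pairwise IB-representability alone is not enough for Theorem~\ref{thm:tree}. Let $\cS$ be the edge set of a bipartite graph on $n=2p$ vertices that contains a fixed perfect matching. The graph has no triangle, so the CDC is pairwise IB-representable. A uniformly random $W\subseteq J$ contains a given $v\notin S$ and misses $S$ with probability $1/8$. So some family $\cW$ of $O(\log n)$ sets has the property in Lemma~\ref{lem:rows}. With $z$ ranging over the unit vectors of $\mathbb Z^\cS$, the inequalities
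\[
 \sum_{v\in W}\lambda_v\le\sum_{S:\,S\cap W\ne\emptyset}z_S\qquad(W\in\cW)
\]
give a formulation with $m=O(\log n)$. However, there are $2^{p^2-p}$ such graphs, and at most $3^{2pt}$ lists of $t$ bicliques. So one of these constraints has $t_2(\cS)\ge(p-1)/4$, while $m\ell^2=O(\log^3p)$.
\end{remark}

\section{More Applications}

We close with two consequences outside integer programming.

\subsection{Biclique Covers of General Graphs}

Every graph with an edge is the conflict graph of the family of its maximal independent sets, and the corresponding CDC is pairwise IB-representable. Theorem~\ref{thm:pair} therefore gives an upper bound to accompany the lower bound $\lceil\log d\rceil$ of Lyu and Hicks~\cite{lh}. It extends the bound $d-1$ for co-chordal graphs~\cite{lhh,lh} to all graphs, at the cost of logarithmic factors.

\begin{corollary}
The edges of an $n$-vertex graph with $d$ maximal independent sets can be covered by at most $8d\log(2d)\ln n$ bicliques.
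\end{corollary}

\subsection{Disjointness in Helly Families}

A family of nonempty sets has \emph{Helly number at most $k$} if every subfamily with empty intersection contains at most $k$ sets with empty intersection. Yannakakis~\cite{yannakakis} gave an $O(\log^2p)$-bit protocol for the clique versus independent set problem. By the proof of Proposition~\ref{prop:reduction}, that problem is a disjointness problem in a family with Helly number at most 3. A bounded Helly number turns out to be all that his bound requires.

\begin{corollary}
Fix $k\ge2$, and let $J$ be a family of nonempty subsets of a $p$-point set with Helly number at most $k$. Then $k$ players, each holding one member of $J$, can decide deterministically whether their sets have a common point by broadcasting $O(\log^2p)$ bits.
\end{corollary}

\begin{proof}
Let $\cS$ consist of the maximal sets among $\{D\in J:x\in D\}$, where $x$ runs over the points. Then $d\le p$, and we may assume $d\ge2$. The players must decide whether their tuple is feasible.

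Starting from $J^k$, they keep a box $P$ that contains the tuple. If $P$ has no infeasible tuple, they are done. Otherwise let $\kappa$ be the coloring built for $P$ in the proof of Theorem~\ref{thm:upper}. Each player $i$ names a disjunct $S$ with $\kappa(S)=i$ that contains their index, if there is one. If nobody does, then $\kappa$ excludes the tuple, which is therefore infeasible. Otherwise they pass to $P^S$ for the first disjunct named. Each round costs $O(k\log p)$ bits and multiplies $\Phi(P)$ by at most $2^{-1/k}$, so there are at most $k^3\log p+1$ rounds.
\end{proof}

\appendix

\section{Proof for Lemma~\ref{lem:sparse}}\label{app:sparse}

\begin{proof}
Suppose that every family of at most $pt+1$ disjoint pairs can be separated by $t$ vertex sets. Let $R$ be any nonempty family of disjoint pairs. Call a list of $t$ vertex sets \emph{poor} if it separates at most half of $R$.

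Draw $pt+1$ pairs from $R$ independently and uniformly. A given poor list separates all of them with probability at most $2^{-(pt+1)}$, and there are $2^{pt}$ lists. So there is a sample that no poor list separates entirely. By assumption some list does, and this list separates more than half of $R$.

There are at most $3^p<2^{2p}$ disjoint pairs. Apply the previous step repeatedly to the pairs not yet separated. After at most $2p$ steps none remain, so $\cs(H)\le2pt$, contrary to the hypothesis.
\end{proof}

\end{document}
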